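# Exact model size exponents for sufficient variable screening under partial independence

Claude

*Autonomous unpublished manuscript*

**Abstract.** Sufficient variable screening looks for a short list of features such that the discarded features are independent of the response and the list. We determine how long a list must be to retain a given active feature. The number of active features is fixed. All but $p^{o(1)}$ of the $p$ features are jointly almost independent of the response and the active features, and their dependence on one another is arbitrary. We obtain the minimax list size up to a factor $p^{o(1)}$. The result covers every fixed law of the response and the active features when $\log p$ is proportional to the sample size $n$. Under regularity conditions it also covers weak signals, for categorical variables and, when $p$ is large enough, for smooth copulas. In particular, sure screening has a sharp threshold at $n\,\mathrm{SI}=\log p$, where $\mathrm{SI}$ is the shared information known from secret key agreement. One rank-based filter attains these limits without knowing the law. It weights subsets of features by solving a convex problem whose size is polynomial in $p$, with degree growing with the sparsity bound. For fixed laws we also determine what stepwise rules can retain in each round. These rules include the existing two-stage algorithms, and they can need arbitrarily many times more observations than necessary.

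**MSC2020 subject classifications:** Primary 62G10, 62C20; secondary 62B10.

**Keywords and phrases:** Sufficient variable screening, minimum model size, shared information, rank statistics.

## 1. Introduction

When features far outnumber observations, it is common to shorten the list of features before fitting a model. Fan and Lv [13] did so by ranking marginal correlations. Later filters removed the linear model by using distance correlation [15], Kolmogorov statistics [16] or copula divergences [10]. A marginal filter can miss a feature that matters only in combination with others. Stepwise methods address this by using the features already selected [3, 9, 18].

Sufficient variable screening, developed in [22] and by Yang, Wu and Yin [21], starts from the following principle. A group of features can be discarded safely if it is independent of the response and the retained features taken together. The procedure in [21] first selects features that depend on the response, and then features that depend on the selected ones. That paper also introduces a rank-based log odds ratio filter and combines several filters through their best rank.

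The guarantees in [21] assume that the chosen statistic separates relevant from irrelevant features. They leave open the question behind the search for better filters. Given the law of the response and the active features, how short a list can *any* method achieve, and which dependence measure achieves it?

In this paper we answer that question for a fixed number of active features, under a relaxed form of the principle above and in the regimes listed in Section 4.1.

- An active feature $X_j$ can be retained in a list of size $e^{\Delta_j}p^{o(1)}$, where $\Delta_j$ is given by formula (2.2). In the worst case, no list shorter by a power of $p$ retains it.
- The upper bound is attained by one rank-based filter. It needs no regression model and no assumption on the dependence among the irrelevant features.
- For fixed laws, the features that stepwise rules can reach in $t$ rounds are given by an explicit recursion. No choice of dependence measures improves on it.

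The closest sharp results concern support recovery with a known observation model and independent, or conditionally independent, identically distributed features [2, 19]. For linear models with a sparse Gram matrix, graphlet screening [14] already uses the fact that a connected group of features is cheaper to search for than an arbitrary group. Our filter obtains this saving with no linear model and no sparse dependence graph.

Shared information was introduced by Csiszár and Narayan [11] as a bound on secret key capacity, and Chan and Zheng [8] proved the bound tight. It has been used for clustering and feature selection at the population level [6, 7], and for universal clustering of images [17]. Mutual information thresholds also occur in database alignment [12]. To our knowledge, the list size formula and its attainment under arbitrary unknown dependence among the irrelevant features are new.

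Section 2 sets up the problem, and Section 3 defines the filter. Section 4 states the theorems. Section 5 works out examples, and Section 6 discusses limitations. The proofs are in the appendix.

## 2. Sufficient variable screening

### 2.1. Framework

We observe $n$ independent copies of $(Y,X_1,\dots,X_p)\in\mathbb R^{p+1}$ and write $X_0=Y$. Let $\mathcal A$ be the set of $s\ge1$ features that we wish to retain. We call these features active. The usual choice satisfies $Y\perp\!\!\!\perp X_{\mathcal A^c}\mid X_{\mathcal A}$, but the results do not require this. Put $U=\{0\}\cup\mathcal A$, and let $P$ be the law of $X_U$. Logarithms are natural, KL is the Kullback–Leibler divergence, and $I$ is mutual information.

The two conditions in Lemma 1 of [21] are each equivalent to
$$
(Y,X_{\mathcal D})\perp\!\!\!\perp X_{\mathcal D^c},
$$
where $\mathcal D\supseteq\mathcal A$ is the retained set. We need less. Write $\mathcal D=\mathcal A\cup\mathcal E$. We only ask that $(Y,X_{\mathcal A})$ be almost independent of $X_{\mathcal D^c}$, and call this *partial independence*. The exceptional features in $\mathcal E$ may depend on all variables in any way.

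### 2.2. The model size exponent

For a partition $\mathcal P$ of $U$, define
$$
D(\mathcal P)=\mathrm{KL}\Big(P\,\Big\|\bigotimes_{B\in\mathcal P}P_B\Big)\in[0,\infty],
\qquad
\Psi(\mathcal P)=nD(\mathcal P)-(|\mathcal P|-1)\log p, \tag{2.1}
$$
where $P_B$ is the law of $X_B$. Write $j\sim0$ if $j$ and $0$ lie in the same block. For $j\in\mathcal A$, put
$$
\Delta_j=\min_{\mathcal P:\,j\sim0}\Psi(\mathcal P)-\min_{\mathcal P}\Psi(\mathcal P). \tag{2.2}
$$
Both minima include the one-block partition, for which $\Psi=0$. Merging two blocks does not increase $D$, so $0\le\Delta_j\le\log p$. When $s=1$, we have $\Delta_j=\{\log p-nI(X_j;Y)\}_+$.

The *shared information* of the response and the active features is
$$
\mathrm{SI}(P)=\min_{|\mathcal P|\ge2}\frac{D(\mathcal P)}{|\mathcal P|-1}. \tag{2.3}
$$
If $n\,\mathrm{SI}(P)\ge\log p$, every $\Delta_j$ is zero. For independent active features, (2.3) reduces to
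$$
\min_{\emptyset\ne T\subseteq\mathcal A} I(X_T;Y\mid X_{\mathcal A\setminus T})/|T|,
$$
the quantity familiar from [2, 19].

### 2.3. Stepwise algorithms

A *stepwise rule* proceeds in rounds. In each round it computes one or more scores for every feature. A score may use that feature's data column, the response, and the ordered shortlists of earlier rounds together with their columns. It does not use feature labels or other columns.

For each score, a prescribed number of top features form a shortlist. Ties are broken by independent uniform variables attached to the features. The output is any subset of the shortlisted features. The *length* of the rule is the total prescribed length of its shortlists.

Marginal screening is a one-round rule. The SVS and ensemble SVS algorithms of [21] are two-round rules, whichever dependence measures they use.

## 3. Shared information filter

### 3.1. Motivation

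Suppose that the irrelevant features contain about $p$ independent copies of each block of $\mathcal P$ other than the block of the response. Heuristically, about $p^{|\mathcal P|-1}e^{-nD(\mathcal P)}=e^{-\Psi(\mathcal P)}$ combinations of these copies imitate the active features by chance. This suggests a charge of $\log p$ per block.

The difficulty is that dependent irrelevant features can contain on the order of $p^{|B|}$ groups that resemble a block $B$. A union bound then charges $\log p$ per feature. Example 3 shows that this loss is real for any criterion that examines a subset in isolation.

We therefore give each variable a unit budget, to be divided among the subsets containing it. Subsets of irrelevant features then have total weight at most $p$, whatever their dependence.

### 3.2. Proposed methodology

Choose integers $K\ge2$ and $2\le H\le n$, and a number $u>0$. Here $K-1$ is an upper bound on $s$, and $H$ is the number of slices.

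Use the first $H-1$ observations as cut points. In each of the other $n_1=n-H+1$ observations, replace $X_{iv}$ by
$$
\#\{l<H:X_{lv}\le X_{iv}\}.
$$
Let $\hat h(B)$ be the empirical entropy of the sliced variables indexed by $B$. For disjoint $B$ and $C$, let $\hat I(B;C)=\hat h(B)+\hat h(C)-\hat h(B\cup C)$. Set
$$
\nu=(1-1/H)n_1,\qquad \lambda=\log p+H^K\log H+u.
$$
For $B\subseteq\{0,\dots,p\}$ with $1\le|B|\le K$, define the evidence
$$
e(B)=\nu\Big\{\sum_{v\in B}\hat h(\{v\})-\hat h(B)\Big\}-\lambda(|B|-1). \tag{3.1}
$$

Write $\theta(B)=\sum_{v\in B}\theta_v$, and let $\hat\theta$ minimize
$$
G(\theta)=\sum_{1\le|B|\le K}\exp\{e(B)-\theta(B)\}+\sum_v\theta_v. \tag{3.2}
$$
Singletons have evidence zero. Hence $G$ is strictly convex and coercive, and $\hat\theta$ exists and is unique. The weights $\mu(B)=\exp\{e(B)-\hat\theta(B)\}$ satisfy the first-order conditions
$$
\sum_{B\ni v}\mu(B)=1\quad\text{for every }v. \tag{3.3}
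$$
This is a hypergraph version of matrix scaling [20]. The *shared information filter* gives feature $k$ the score
$$
Q_k=\sum_{B\supseteq\{0,k\}}\mu(B)
$$
and the rank $\#\{l:Q_l\ge Q_k\}$. It is invariant under strictly increasing transformations of the response and of each feature.

### 3.3. Ensemble

To allow up to $r\ge0$ exceptional features, we combine random separation [5] with the best-rank ensemble of [21]. Draw
$$
J=\lceil u(r+1)^{K-1}\rceil
$$
independent subsets of features, including each feature independently with probability $1/(r+1)$. Run the filter on the response and each subset, keeping $\lambda$ unchanged.

Let $\rho_k$ be the smallest rank that feature $k$ receives, with $\rho_k=\infty$ if it is never included. The model size needed to retain $X_j$ is
$$
\hat d_j=\#\{k:\rho_k\le\rho_j\}.
$$
For $r=0$, the ensemble is just the filter of Section 3.2.

## 4. Theory

### 4.1. Regularity conditions

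**(C1)** We have $s\le K-1$. There is a set $\mathcal E\subseteq\mathcal A^c$ with $|\mathcal E|\le r$ such that $\mathcal N=(\mathcal A\cup\mathcal E)^c$ satisfies $I(X_U;X_{\mathcal N})\le1/n$.

**(C2)** $K$ is fixed, $H\to\infty$, $u\to\infty$, $H=o(n)$, and
$$
H^K\log H+u+\log(r+1)=o(\log p).
$$

**(C3)** The number $s$ is fixed, $n,p\to\infty$, and one of the following holds.

(a) $P$ is an arbitrary fixed law, and $(\log p)/n\to R\in(0,\infty)$.

(b) $P=P_n$ is discrete, and each of its atoms has mass at least a constant $c_0>0$.

(c) $P=P_n$ has continuous margins. Its copula density lies in $[c_0,1/c_0]$ and is $\beta$-Hölder with a fixed constant, where $0<\beta\le1$. Moreover, $n(\log H/H)^{2\beta}=o(\log p)$.

Condition (C1) places no restriction on the law of $X_{\mathcal N}$. It holds with $r=0$ in Examples 2 and 3 of [21], and with $r=O(\log n)$ in their autoregressive Example 1. Their equicorrelated Example 4 is not covered. Some bound on $r$ is necessary, since $r$ exact copies of an active feature force a list of order $r$.

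Apart from requiring $r+1=p^{o(1)}$, (C2) only concerns tuning. Cases (b) and (c) of (C3) allow the signal to vanish. Case (b) includes $p$ polynomial in $n$. Case (c) is compatible with (C2) whenever $\log p\ge n^\xi$ for some $\xi>K/(K+2\beta)$.

### 4.2. Sure screening property

Define
$$
\hat D(\mathcal P)=\sum_{B\in\mathcal P}\hat h(B)-\hat h(U),\qquad
\hat\Psi(\mathcal P)=\nu\hat D(\mathcal P)-\lambda(|\mathcal P|-1).
$$
Let $\hat\Delta_j$ be (2.2) with $\hat\Psi$ in place of $\Psi$. It depends only on the response and the active columns.

**Theorem 1.** *Assume (C1) and $u>2K^2$. Put $\eta=2/(u-2K^2)$, or $\eta=e^{2K^2-u}$ if $X_U$ and $X_{\mathcal N}$ are exactly independent. With probability at least $1-\eta-e^{-u/e}$,*
$$
\hat d_j\le J\{s+\exp(\hat\Delta_j)\}\qquad\text{for all }j\in\mathcal A.
$$
*If $r=0$, then on the same event fewer than $\exp(\hat\Delta_j)$ inactive features score at least as high as $X_j$.*

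**Theorem 2.** *Assume (C1)–(C3), and fix $\epsilon>0$.*

*(i) With probability tending to one, $\hat d_j\le e^{\Delta_j}p^{\epsilon}$ for all $j\in\mathcal A$.*

*(ii) If $n\,\mathrm{SI}(P)\ge(1+\epsilon)\log p$, then $\max_{j\in\mathcal A}\hat d_j\le JK$ with probability tending to one. If also $r=0$, the $s$ highest-scoring features are exactly $\mathcal A$ with probability tending to one.*

When $r$ and $u$ are polylogarithmic in $n$, so is $JK$. The conventional list of size $n/\log n$ then suffices in part (ii).

### 4.3. Optimality

Let $\mathcal F(P)$ be the set of laws of $(Y,X_1,\dots,X_p)$ under which $Y$ and some $s$ features have joint law $P$ and are independent of the remaining features. These laws satisfy the independence requirement of (C1) with $r=0$.

**Theorem 3.** *Assume (C3), and fix $\epsilon>0$. Consider any sequence of rules that return at most $d$ features. The rules may be randomized and may know $P$.*

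*(i) If $d\le e^{\Delta_j}p^{-\epsilon}$, there are laws in $\mathcal F(P)$ under which the active feature playing the role of $X_j$ is retained with probability tending to zero.*

*(ii) If $n\,\mathrm{SI}(P)\le(1-\epsilon)\log p$ and $d\le p^{\epsilon/2}$, there are laws in $\mathcal F(P)$ under which the probability of retaining all active features tends to zero.*

Together, Theorems 2 and 3 show that the minimax model size for $X_j$ is $e^{\Delta_j}p^{o(1)}$. One ranking attains it for all active features at once.

### 4.4. The limit of stepwise screening

For $R>0$, put $S_0=\emptyset$ and
$$
S_t=S_{t-1}\cup\{j\in\mathcal A\setminus S_{t-1}:I(X_j;Y,X_{S_{t-1}})>R\}.
$$

**Theorem 4.** *Assume (C3)(a). Suppose that $R\ne I(X_j;Y,X_S)$ for all $S\subset\mathcal A$ and $j\in\mathcal A\setminus S$.*

*(i) There are laws in $\mathcal F(P)$ with the following property. For every stepwise rule of length $p^{o(1)}$, with probability tending to one, the active features shortlisted in the first $t$ rounds lie in $S_t$ for all $t$.*

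*(ii) Assume also (C2) and $K\ge s+2$. Consider the rule that starts from $\hat S=\emptyset$ and in each round adds the features $k$ with $\nu\hat I(\{k\};\{0\}\cup\hat S)>\lambda$, up to the best $K$. Under any laws in $\mathcal F(P)$, with probability tending to one, it has $\hat S=S_t$ after round $t$ for every $t\le s$.*

The number of rounds needed is therefore the first $t$ with $S_t=\mathcal A$. Since $I(X_j;Y,X_S)$ increases with $S$, such a $t$ exists exactly when $R$ is below
$$
C_{\rm step}(P)=\min_{S\subsetneq\mathcal A}\ \max_{j\in\mathcal A\setminus S}I(X_j;Y,X_S).
$$

We always have $C_{\rm step}\le\mathrm{SI}$. To see this, start from the block of $\mathcal P$ containing $0$. Repeatedly append a block containing a feature whose information with the preceding blocks is at least $C_{\rm step}$. The chain rule gives $D(\mathcal P)\ge(|\mathcal P|-1)C_{\rm step}$.

## 5. Examples

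In this section $P$ is fixed and $(\log p)/n\to R$.

**Example 1 (Markov trees).** Suppose that $P$ is Markov with respect to a tree on $U$. Let $I_*$ be the smallest mutual information along an edge. Cutting that edge gives $\mathrm{SI}\le I_*$. Every proper subset of $U$ containing $0$ has an outgoing edge, so $C_{\rm step}\ge I_*$. Hence $C_{\rm step}=\mathrm{SI}=I_*$, and iterated stepwise screening reaches the optimal threshold over $\mathcal F(P)$. The identity $\mathrm{SI}=I_*$ is known [4, 11].

**Example 2 (a Gaussian linear model).** Let $X_1,X_2$ be standard normal with correlation $\varrho\in[2^{-1/2},1)$, and let
$$
Y=\frac{X_1-X_2}{\sqrt{2(1-\varrho)}}+\varepsilon,
$$
where $\varepsilon$ is independent standard normal. Put
$$
a=I(X_1,X_2;Y)=\tfrac12\log2,\qquad b=I(X_1;X_2)=-\tfrac12\log(1-\varrho^2),
$$
$$
c=I(X_1;Y)=-\tfrac12\log\{1-(1-\varrho)/4\}.
$$
The five partitions have divergences $0$, $a$, $a+b-c$, $a+b-c$ and $a+b$. For $j=1,2$, formula (2.2) gives
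$$
\frac{\Delta_j}{n}\longrightarrow
\begin{cases}
0,&R\le a,\\
R-a,&a\le R\le b,\\
2R-a-b,&b\le R\le a+b-c,\\
R-c,&R\ge a+b-c.
\end{cases}
$$
Here $\mathrm{SI}=a$ and $C_{\rm step}=c$. At $\varrho=0.9$, stepwise rules of length $p^{o(1)}$ need asymptotically at least 27 times the optimal sample size. The ratio diverges as $\varrho\to1$.

**Example 3 (best subset selection).** Let $W,V_1,\dots,V_s$ be independent fair bits, with $s\ge2$. Put $X_j=2W+V_j$ and $Y=V_1\oplus\dots\oplus V_s$, where $\oplus$ is addition modulo two. For a partition with at least two blocks, $D(\mathcal P)$ equals $\log2$ times the number of blocks containing a feature. Thus $\mathrm{SI}=\log2$.

**Proposition 1.** *In Example 3, let $R>(\log2)/s$. There are $\epsilon>0$ and laws in $\mathcal F(P)$ with the following property. For any score computed from the response and the columns of an $s$-tuple, with probability tending to one, at least $p^{\epsilon}$ disjoint inactive tuples score at least as high as the active tuple.*

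Exhaustive search over $s$-tuples, with any such criterion, therefore needs $s$ times the optimal sample size here. The filter of Section 3 avoids this loss because its weights also use the other columns.

## 6. Discussions

Under partial independence and the conditions of Section 4.1, shared information determines when sure screening is possible. Formula (2.2) gives the required model size on the other side of that threshold. The results support the premise of [21] that dependence among features is useful for screening. They also show that adding features one at a time can lose most of this benefit.

There are three limitations. The sharp asymptotics keep $s$ fixed. Condition (C1) with $r+1=p^{o(1)}$ excludes a strong factor shared by all features. Finally, (3.2) has on the order of $p^K$ terms, so the filter is a statistical benchmark unless $K$ is small, and we report no simulations. The model class contains sparse noisy parities, for which no algorithm with an exponent independent of $s$ is known. It remains open which laws allow the threshold to be reached in nearly quadratic time.

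## Appendix: Proofs

### A.1. Three lemmas

The first lemma is a standard uncrossing fact from submodular optimization. It is the combinatorial content of the identity in [8].

**Lemma 1.** *Let $\mu\ge0$ be weights on the nonempty subsets of $U$, with $\sum_{B\ni v}\mu(B)=1$ for all $v\in U$. Then*
$$
\sum_B\mu(B)e(B)\le\max_{\mathcal P}\sum_{B\in\mathcal P}e(B).
$$

*Proof.* Entropy is submodular, so
$$
e(B)+e(B')\le e(B\cup B')+e(B\cap B')\quad\text{whenever }B\cap B'\ne\emptyset.
$$
Among the feasible weights that maximize $\sum\mu(B)e(B)$, choose one that maximizes $\sum\mu(B)|B|^2$. Suppose that two sets in its support intersect and neither contains the other. Moving equal mass from them to their union and intersection preserves feasibility. It does not decrease the first sum, and it increases the second. This is impossible, so any two sets in the support are nested or disjoint.

The maximal sets in the support therefore form a partition. Subtract their smallest weight from each of them. The remaining weights cover all elements equally and have smaller support. Repeating this step writes $\mu$ as a convex combination of partitions. ∎

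**Lemma 2.** *Suppose that $X_U$ is independent of $X_N$. Let $B\subseteq U$ and $C\subseteq N$ satisfy $|B|+|C|\le K$. Conditionally on the cut points and all columns in $N$,*
$$
\mathbb E\exp\{\nu\hat I(B;C)\}\le H^{H^K}.
$$

*Proof.* We use the following bound of Agrawal [1]. If $\hat F$ is the empirical law of $m$ independent draws from a law $F$ on $k$ points, then
$$
\mathbb E\exp\{tm\,\mathrm{KL}(\hat F\|F)\}\le(1-t)^{-(k-1)},\qquad0\le t<1.
$$
Under the conditioning, the sliced rows of $X_B$ are independent with a common law $F$. Split them according to the value $z$ of the sliced $X_C$. Let the groups have sizes $n_z$ and empirical laws $\hat F_z$, and let $\hat F$ be the pooled empirical law. Then
$$
n_1\hat I(B;C)=\sum_zn_z\mathrm{KL}(\hat F_z\|F)-n_1\mathrm{KL}(\hat F\|F)\le\sum_zn_z\mathrm{KL}(\hat F_z\|F).
$$
There are at most $H^{|C|}$ groups, and they are independent. Apply the bound to each with $t=1-1/H$ and $k\le H^{|B|}$. ∎

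We also need a variance bound. Let $f$ be the density of the joint law of some disjoint blocks in $U$ with respect to the product of their laws. The variables may be sliced or unsliced. Under (C3)(b) or (c), $|\log f|$ is almost surely bounded by a constant. On a bounded interval, $x^2\le C(x-1+e^{-x})$. Since $\mathbb E(1/f)\le1$ under the joint law,
$$
\mathbb E\log^2f\le C\,\mathbb E\log f. \tag{A.1}
$$

**Lemma 3.** *Assume (C2), (C3) and $s\le K-1$. For every partition $\mathcal P$ of $U$,*
$$
\min\{\hat\Psi(\mathcal P),\log p\}=\min\{\Psi(\mathcal P),\log p\}+o_P(\log p).
$$
*Under (C3)(a), also $\hat D(\mathcal P)\to D(\mathcal P)$ in probability, in $[0,\infty]$.*

*Proof.* Fix $\mathcal P$ and omit it from the notation. Since $\lambda\sim\log p$ and $|\mathcal P|\le K$, the first claim follows from
$$
\min\{\nu\hat D,K\log p\}=\min\{nD,K\log p\}+o_P(\log p). \tag{A.2}
$$

Condition on the cut points. Let $Z_i$ be the sliced rows of $X_U$, with law $P'$ and empirical law $\hat P$. Put $f'=P'/\bigotimes_BP'_B$ and $D'=\mathbb E\log f'(Z_i)$. Then
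$$
n_1\hat D=\sum_i\log f'(Z_i)+n_1\mathrm{KL}(\hat P\|P')-\sum_{B\in\mathcal P}n_1\mathrm{KL}(\hat P_B\|P'_B).
$$
KL is bounded by the chi-square divergence, so each term $n_1\mathrm{KL}$ has mean at most $H^K$. Hence
$$
n_1\hat D=\sum_i\log f'(Z_i)+O_P(H^K). \tag{A.3}
$$

*Case (a).* The inequality $x\log^2x\le1$ on $[0,1]$ gives $\mathbb E\log^2f'\le(K+1)^2H^K=o(n)$. Thus $\hat D-D'\to0$ in probability.

The slices are nested as $H$ increases. By the Glivenko–Cantelli theorem, they determine $F_v(X_v)$ in the limit, where $F_v$ is the distribution function of $X_v$. They therefore determine $X_v$ almost surely, under both $P$ and $\bigotimes_BP_B$. Continuity of KL along increasing sigma-fields gives $D'\uparrow D$ almost surely. This proves the second claim and (A.2).

*Cases (b) and (c).* By (A.1) and (A.3),
$$
n_1\hat D=n_1D'+O_P(\sqrt{nD'}+H^K).
$$
In case (b), every level of every variable in $U$ appears among the cut points with probability tending to one. On that event $D'=D$.

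In case (c), transform the margins to be uniform. The longest slice has length $O_P(\log H/H)$. Let $g$ be the copula density and $\bar g$ its average over cells. Then
$$
0\le D-D'=\mathrm{KL}(g\|\bar g)-\sum_B\mathrm{KL}(g_B\|\bar g_B)\le\int\frac{(g-\bar g)^2}{\bar g}=O_P\{(\log H/H)^{2\beta}\}.
$$
In both cases $\nu\hat D=nD\{1+o_P(1)\}+o_P(\log p)$, which gives (A.2). ∎

### A.2. Proof of Theorem 1

**Step 1: removing the exceptional features.** A random subset contains $\mathcal A$ and misses $\mathcal E$ with probability at least $e^{-1}(r+1)^{-(K-1)}$. With probability at least $1-e^{-u/e}$, one of the $J$ subsets does so. The subsets are independent of the data. Condition on them, and consider the filter on the first such subset. Its variables are indexed by $U\cup N$, where $N\subseteq\mathcal N$.

**Step 2: comparison with two separate problems.** Call a block *mixed* if it meets both $U$ and $N$. Decompose (3.2) as
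$$
G(\theta)=G_U(\theta_U)+G_N(\theta_N)+M(\theta),
$$
where $M$ is the sum over mixed blocks. Let $\theta^0$ minimize $G_U+G_N$. Put $M_0=M(\theta^0)$, and put $\mu^0(B)=\exp\{e(B)-\theta^0(B)\}$ for unmixed $B$. These weights satisfy (3.3) separately on $U$ and on $N$.

We have $G(\hat\theta)\le G(\theta^0)$, while $\theta^0$ minimizes each of $G_U$ and $G_N$. Therefore
$$
M(\hat\theta)\le M_0,\qquad G_U(\hat\theta_U)\le G_U(\theta_U^0)+M_0. \tag{A.4}
$$

**Step 3: active features have large scores.** Write $e(\mathcal P)=\sum_{B\in\mathcal P}e(B)$. Let $F$ be its maximum over all partitions of $U$, and let $F_j$ be its maximum subject to $j\sim0$. Since $e(\mathcal P)=e(U)-\hat\Psi(\mathcal P)$, we have $F-F_j=\hat\Delta_j$.

By (3.3) on $U$,
$$
G_U(\theta^0_U)=\sum_{B\subseteq U}\mu^0(B)e(B)+\sum_{B\subseteq U}\mu^0(B)\{1-\log\mu^0(B)\}.
$$
The first sum is at most $F$ by Lemma 1. For each $v\in U$, the weights of the blocks containing $v$ form a probability vector with at most $2^{K-1}$ entries. The second sum is therefore at most $K\{1+(K-1)\log2\}\le K^2$. By (A.4),
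$$
\hat\theta(U)\le G_U(\hat\theta_U)\le F+K^2+M_0.
$$

Now take a partition $\mathcal P$ attaining $F_j$, and let $B_*$ be its block containing $0$ and $j$. All weights $\mu(B)$ are at most one, so
$$
\hat\theta(U)=\sum_{B\in\mathcal P}\{e(B)-\log\mu(B)\}\ge F_j-\log\mu(B_*).
$$
Combining the last two displays gives
$$
Q_j\ge\mu(B_*)\ge\exp(-\hat\Delta_j-K^2-M_0). \tag{A.5}
$$

**Step 4: inactive features have small total score.** A block containing $0$ and a member of $N$ is mixed, and it has at most $K-1$ members of $N$. By (A.4),
$$
\sum_{k\in N}Q_k\le(K-1)M_0.
$$
Consider the event $\Omega=\{M_0\le e^{-K^2-1}/K\}$. On $\Omega$, this bound and (A.5) give
$$
\#\{k\in N:Q_k\ge Q_j\}<\exp(\hat\Delta_j)\qquad\text{for all }j\in\mathcal A.
$$
Thus $\rho_j\le s+\exp(\hat\Delta_j)$. In each of the $J$ runs, at most $\rho_j$ features have rank at most $\rho_j$. Hence $\hat d_j\le J\rho_j$, and both assertions hold on $\Omega$.

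**Step 5: the probability of $\Omega$.** For nonempty $B\subseteq U$ and $C\subseteq N$, definition (3.1) gives
$$
e(B\cup C)=e(B)+e(C)+\nu\hat I(B;C)-\lambda.
$$
Consequently,
$$
M_0=e^{-\lambda}\sum_{|B|+|C|\le K}\mu^0(B)\mu^0(C)\exp\{\nu\hat I(B;C)\}.
$$
Here $\mu^0(B)\le1$. The weights $\mu^0(C)$ depend only on the columns in $N$, and their sum is at most $p$ by (3.3). Under exact independence, Lemma 2 yields
$$
\mathbb EM_0\le e^{-\lambda}2^Kp\,H^{H^K}=2^Ke^{-u}.
$$
Markov's inequality gives $\Pr(\Omega^c)\le K2^Ke^{K^2+1-u}\le e^{2K^2-u}$.

Under (C1), the law of the $n$ rows of $(X_U,X_N)$ has divergence at most one from the law that makes $X_U$ and $X_N$ independent. Data processing, applied to the indicator of $\Omega^c$, gives
$$
1\ge(u-2K^2)\Pr(\Omega^c)-\log2.
$$
This completes the proof. ∎

### A.3. Proof of Theorem 2

Both minima in (2.2) are nonpositive, as are their empirical versions. Lemma 3 therefore gives $\hat\Delta_j=\Delta_j+o_P(\log p)$. By (C2), $\log J=o(\log p)$. Part (i) follows from Theorem 1.

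In part (ii), every partition with at least two blocks has $\Psi\ge\epsilon\log p$. By Lemma 3, all these partitions have $\hat\Psi>0$ with probability tending to one. Then every $\hat\Delta_j$ is zero, and Theorem 1 gives both claims. ∎

### A.4. Proof of Theorem 3

**Construction.** Take a partition $\mathcal P=\{B_0,\dots,B_k\}$ with $0\in B_0$, $k\ge1$ and $nD(\mathcal P)\le s\log p$. Put $m=\lfloor p/s\rfloor$.

Place the features of $B_0$ in fixed columns. For each $l=1,\dots,k$, reserve $m$ groups of $|B_l|$ columns. This uses at most $p$ columns, and we set the others to zero. Draw $i=(i_1,\dots,i_k)$ uniformly from $\{1,\dots,m\}^k$. Group $i_l$ of type $l$ holds the active block $X_{B_l}$. Every other group of type $l$ is an independent draw from $P_{B_l}$. Each value of $i$ gives a law in $\mathcal F(P)$, so it suffices to bound the success probability averaged over $i$.

Let $\mathbb Q$ be the law of the data under which $X_{B_0}$ and all groups are independent, with the same marginal laws. For $T\subseteq\{1,\dots,k\}$, let $f_T$ be the density of the joint law of $X_{B_0}$ and $(X_{B_l})_{l\in T}$ with respect to the product of their laws. It exists because $D(\mathcal P)<\infty$. Let $L_T(i')$ be the product of $f_T$ over the $n$ rows, evaluated at the groups $i'$. Write $L$ for $L_{\{1,\dots,k\}}$. Given $i$, the data have density $L(i)$ with respect to $\mathbb Q$.

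Let $\mathcal P_T$ be obtained by merging the blocks $B_l$, $l\in T$, into $B_0$. By the chain rule, $\mathbb E\log f_T=D(\mathcal P)-D(\mathcal P_T)$. At the true index $i$,
$$
\log L_T(i)=n\{D(\mathcal P)-D(\mathcal P_T)\}+o_P(\log p). \tag{A.6}
$$
In case (a), this is the law of large numbers for finitely many fixed integrable functions. In cases (b) and (c), it follows from (A.1), which bounds the variance by $Cs\log p$.

**Part (i).** We may assume $d\ge1$, so that $\Delta_j>0$. Choose $\mathcal P$ to minimize $\Psi$. Then $\Psi(\mathcal P)\le0$ and $j\notin B_0$, so the construction applies. Label the blocks so that $j\in B_1$.

The mixture has density $Z=m^{-k}\sum_{i'}L(i')$ with respect to $\mathbb Q$. The posterior probability that $i_1=a$ is
$$
\omega(a)=Z^{-1}m^{-k}\sum_{i':\,i'_1=a}L(i').
$$
Put $\gamma=p^{-\epsilon/8}$. Under the mixture,
$$
\Pr(Z<\gamma)=\mathbb E_{\mathbb Q}[Z1\{Z<\gamma\}]\le\gamma.
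$$

Condition on $i$, the response and the active columns. If $i'$ agrees with $i$ exactly on $T$, then integrating out the inactive groups shows that $L(i')$ has conditional mean $L_T(i)$. There are at most $m^{k-|T|}$ such indices. By Markov's inequality, with probability at least $1-2\gamma$,
$$
\omega(i_1)\le\gamma^{-2}\sum_{T\ni1}m^{-|T|}L_T(i).
$$
For $T\ni1$, the partition $\mathcal P_T$ has $j\sim0$. Hence (A.6) gives
$$
\log\{m^{-|T|}L_T(i)\}=\Psi(\mathcal P)-\Psi(\mathcal P_T)+o_P(\log p)\le-\Delta_j+o_P(\log p).
$$
Thus $\omega(i_1)\le\omega_0:=e^{-\Delta_j}p^{\epsilon/2}$ with probability tending to one.

The output meets at most $d$ groups of type 1. Those among them with posterior probability at most $\omega_0$ have total posterior probability at most $d\omega_0$. The success probability is therefore at most
$$
d\omega_0+\Pr\{\omega(i_1)>\omega_0\}\le p^{-\epsilon/2}+o(1).
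$$

**Part (ii).** Choose $\mathcal P$ to attain (2.3), so that $nD(\mathcal P)\le k(1-\epsilon)\log p$. If the data have law $\mathbb Q$ and are independent of $i$, the output meets all the groups $i_1,\dots,i_k$ with probability at most $(d/m)^k$. By (A.6) and a change of measure, the success probability is at most
$$
e^{nD(\mathcal P)}p^{\epsilon/4}(d/m)^k+o(1)=O(p^{-\epsilon/4})+o(1).\qquad∎
$$

### A.5. Proof of Theorem 4

**Part (i).** Put $m=\lfloor p/s\rfloor$. Let the inactive features be mutually independent and independent of $X_U$. Include among them $m-1$ features with the marginal law of each active feature.

Suppose the conclusion fails. Let $t$ be the first round in which some $j\in\mathcal A\setminus S_t$ is shortlisted, and put $S=S_{t-1}$. Then $I(X_j;Y,X_S)<R$. No feature in $\mathcal A\setminus S$ was shortlisted before round $t$. Deleting the columns in $\mathcal A\setminus(S\cup\{j\})$ therefore leaves the earlier rounds unchanged, and $j$ is still shortlisted in round $t$.

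There are finitely many pairs $(S,j)$. It suffices to show, for each pair with $I_0=I(X_j;Y,X_S)<R$, that the run on the reduced data shortlists $j$ with probability tending to zero.

Replace $X_j$ in the reduced data by an independent copy. It is now exchangeable with $m-1$ other features. It is shortlisted with probability at most $\ell/m$, where $\ell=p^{o(1)}$ is the length of the rule. The log likelihood ratio of the original reduced data with respect to this law is $nI_0+o_P(n)$ under the original law. For $0<\delta<R-I_0$, the required probability is thus at most
$$
e^{n(I_0+\delta)}\ell/m+o(1)\longrightarrow0.
$$

**Part (ii).** Lemma 2 and a union bound show that, with probability at least $1-2^se^{-u}$, no inactive feature passes the threshold for any $S\subseteq\mathcal A$. For active $j\notin S$, apply the last claim of Lemma 3 to the variables $\{0,j\}\cup S$. It gives $\hat I(\{j\};\{0\}\cup S)\to I(X_j;Y,X_S)$ in probability. Since $\lambda/\nu\to R$, induction on $t$ proves the claim. ∎

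### A.6. Proof of Proposition 1

Choose $\epsilon>0$ with $s(1-2\epsilon)R>\log2$. Form $g=\lfloor p^{2\epsilon}\rfloor$ independent groups of inactive features. Each group consists of $s$ lists of $m=\lfloor(p-s)/(sg)\rfloor$ features of the form $2W'+V'$. The fair bit $W'$ is common to the group, and each feature has its own independent fair bit $V'$. Set unused columns to zero. Note that $m^s/2^n\to\infty$.

Within a group, choose one feature from each list and add their $V'$ columns modulo two. The $m^s$ possible sums are uniform on $\{0,1\}^n$ and pairwise independent. By Chebyshev's inequality, one of them equals the response column with probability at least $1-2^n/m^s$. Hence at least $g/2$ groups contain a matching tuple, with probability tending to one. In each such group, take the first matching tuple in index order.

Add a vector $a_l\in\{0,1\}^n$ to every $V'$ column in list $l$, where $a_1\oplus\dots\oplus a_s=0$. This preserves both the law of the group and the set of matching tuples. The $V'$ columns of the chosen tuple are therefore uniform among those that sum to the response, and they are independent of the $W'$ column. This is also the conditional law of the active tuple given the response.

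Given the response and the set of successful groups, the active tuple and the chosen tuples are thus independent and identically distributed. The probability that fewer than $p^\epsilon$ chosen tuples score at least as high as the active one is at most $2(p^\epsilon+1)/g+o(1)$, which tends to zero. ∎
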